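# The Communication Cost of Privacy in Training Embedding Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An embedding model stores a table of $d$ rows on a parameter server, and each training example uses only $s$ of them. Differentially private SGD loses this sparsity. We determine how much of the resulting traffic is unavoidable, and show that writes and reads behave differently.

If the adversary sees every intermediate model, dense noise is unnecessary. We give a private algorithm with sparse, unbiased updates that applies to every loss and keeps no secret state between steps.

If the adversary also sees what the workers read, as the parameter server does, privacy has a polynomial price. Consider one pass over $n$ examples, with stateless workers and batches of expected size $B$. Up to factors polynomial in $s$ and $\log n$, the optimal cost of reaching excess risk $\alpha$ on convex losses is
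$$\frac{d}{\alpha^2}\left(1+\frac dB\Big(\frac{d}{\varepsilon n}\Big)^{1/(s-1)}\right),$$
compared with $d/\alpha^2$ without privacy. The lower bound is unconditional. It allows arbitrary encodings, interaction and computation, and it does not charge for uploads. For $s\ge\log^2 d$ and negligible $\delta$, nearly dense downloads remain necessary even with polynomially many passes.

**KEYWORDS:** differential privacy, embedding models, parameter servers, communication complexity, sparse gradients

## 1 INTRODUCTION

Large recommendation models can be trained quickly because a worker fetches and updates only the embedding rows that occur in its batch. Differentially private SGD (DP-SGD) [1] perturbs every row at every step. Berlowitz et al. [5] measured the consequence on a vocabulary of five million items: throughput fell from 232 to 1.3 steps per second.

Their remedy, embedding-aware noise addition (EANA), perturbs only the rows that a batch uses. It recovers much of the speed, but the positions of its updates expose the data. They prove a privacy bound for the final model when the loss is linear and every row is used by many examples. Two questions remain. Does rigorous privacy during training force dense traffic? And how much does it help that many examples share each row?

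We answer both. A protocol is *write-private* if its sequence of model updates is private, which is the threat model that [5] attributes to DP-SGD. It is *fully private* if everything the parameter server sees is private, including read requests. Its *cost* is the number of examples processed plus the number of bits exchanged. Section 2 gives the exact definitions. Throughout, $C$ and $c$ denote large and small absolute constants.

**Theorem 1.1.** *Let $s\ge2$, $\varepsilon\le1$, $\delta=n^{-2}$, $1\le B\le d$ and $\alpha\le 1/(12s^{3/2})$. Suppose $d\ge C(s+\log n)$ and $n\ge C(s^2/\alpha^2+\log n)\,d/\varepsilon$. Consider one-pass protocols with expected excess risk at most $\alpha$ on convex $s$-sparse problems. Up to factors polynomial in $s$ and $\log n$, the optimal worst-case cost is*

*(a) $d/\alpha^2$, both without privacy and with $(\varepsilon,\delta)$ write privacy;*

*(b) $\dfrac{d}{\alpha^2}\Big(1+\dfrac dB\big(\tfrac{d}{\varepsilon n}\big)^{1/(s-1)}\Big)$ with $(\varepsilon,\delta)$ full privacy.*

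The ratio $n/d$ plays the role of the per-row count $C_0$ in [5]. Compared with sending the whole table at each step, a large count saves a factor of about $(\varepsilon n/d)^{1/(s-1)}$, and no protocol saves more. The saving is substantial for pairs of IDs and disappears quickly for longer histories. The industrial dataset in [5] has $n/d\approx900$, counting one example per individual. At $\varepsilon=1$ this expression is 900 for $s=2$, 30 for $s=3$, and 1.4 for $s=21$, the size of their movie examples.

Our **key contributions** are these:

- A private algorithm with sparse, unbiased updates for arbitrary losses (Theorem 3.1). For write privacy over $k\ge1$ epochs, it perturbs each row with dummy noise only $O(k^2\log(1/\delta)/(s\varepsilon^2))$ times in expectation over the whole run.
- A lower bound for all fully private one-pass protocols that matches this algorithm in $d,n,B,\varepsilon$ and $\alpha$ simultaneously (Theorem 4.4). It holds already for sparse linear regression with absolute loss.
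- A lower bound on per-step downloads that allows polynomially many passes (Theorem 4.5).

**Related Work:** Zhang et al. [27] and Ghazi et al. [15] keep updates sparse by privately selecting rows, which biases the gradient. Ghazi et al. [14] study statistical rates for sparse gradients. LazyDP [20] postpones a row's noise until the row is needed, and Pagh and Sejer [23] sample correlated noise on demand. Both need the stored state to remain hidden during training. Standard guidance for DP-SGD is that all weights must receive noise [25].

The leakage through reads is known in federated learning. Charles et al. [6] describe the choice between broadcasting the model and revealing the requested rows. Niu et al. [21] mask requests by randomized response. The closest lower bound we know is that of Patel et al. [24]: retrieving one of $d$ records with privacy $\varepsilon$ touches $\Omega(d/e^\varepsilon)$ records, if records are opaque and indivisible. That bound does not constrain a learner, which may compress the table, tolerate wrong answers, or send statistics to the server without retrieving anything. Uploads in locally private protocols can be compressed in great generality [12]. Known resource lower bounds for privacy include interaction [7] and memory [10]. We know of no earlier lower bound on downloads for private learning from sparse examples.

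Our algorithm builds on dummy messages from the shuffle model [2, 16], one-coordinate private gradients [17], and dummy requests [21, 24]. Dummies are used in [11] for a different purpose, hiding batch sizes. Our lower bound combines fingerprinting [9], step-by-step accounting of Fisher information [4], and the hypercontractive argument for hidden matching problems [13, 26].

## 2 BACKGROUND

### 2.1 Sparse Models

The model is $w\in\mathbb R^d$, with one number per row. Remark 2 covers vector rows. An example $x$ has a support $S(x)\subseteq[d]$ of size $s$, padded if necessary. Its clipped gradient $g(w;x)\in[-1,1]^d$ vanishes outside $S(x)$ and depends only on $w_{S(x)}$.

A *convex $s$-sparse problem* has losses $\ell(\cdot;x)$ on $[-1,1]^d$ that are convex, depend only on $w_{S(x)}$, and are 1-Lipschitz in each coordinate. Here $g$ is a subgradient. For a distribution $\mu$, put $F(w)=\mathbf E_{x\sim\mu}\ell(w;x)$. The excess risk of $\hat w\in[-1,1]^d$ is $F(\hat w)-\min F$. In statements about risk, the dataset consists of $\mathrm{Poi}(n)$ independent draws from $\mu$.

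### 2.2 Protocols and Privacy

A protocol has $T$ steps. At step $t$, a new worker receives a multiset $X_t$ of examples and private coins. It holds an arbitrary conversation $\Pi_t$ with the server and is then discarded. The worker reads the server's messages bit by bit, so its actions depend on those messages only through the string it has downloaded. Let $m_t$ be the length of this string.

The server has unlimited memory and computation. Its coins and any public randomness form $\Pi_0$, which workers may see for free. The output $\hat w$ is a function of $\Pi_0,\dots,\Pi_T$. The *cost* is $TB$ plus the expected number of bits exchanged.

Let $q=B/n$. Examples are placed in batches independently of each other, by one of two rules.

- *One pass*, as in random check-ins [3]: $Tq\le1$, and an example joins at most one batch, each with probability $q$.
- *Poisson sampling:* an example joins each batch independently with probability $q$.

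**Definition 2.1.** *Fix any batches $X_1,\dots,X_T$ and any example $x$. Let $Q$ be the law of the adversary's view on these batches. Let $P$ be its law when $x$ is added according to the sampling rule. The protocol is $(\varepsilon,\delta)$-private if, for all such choices and all events $E$,*
$$P(E)\le e^\varepsilon Q(E)+\delta\quad\text{and}\quad Q(E)\le e^\varepsilon P(E)+\delta .$$
*For full privacy the view is $(\Pi_0,\dots,\Pi_T)$. For write privacy it is the sequence of updates and models.*

Averaging over the placement of the other examples gives ordinary add/remove differential privacy. Definition 2.1 is stronger because it lets the adversary know that placement. It is the form of the guarantee that the usual analysis of DP-SGD establishes.

### 2.3 Tools

We use four standard facts.

- **Mecke's formula** [19]. If $X$ is a Poisson multiset with intensity $b\mu$, then $\mathbf E\sum_{x\in X}G(x,X-x)=b\,\mathbf E_{x\sim\mu}\mathbf E\,G(x,X)$.
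- **Poisson tail.** $\Pr(\mathrm{Poi}(b)\ge y)\le2^{-y}$ for $y\ge6b$.
- **Hypercontractivity** [22, Theorem 9.21]. A polynomial $H$ of degree $r$ in uniform signs satisfies $\|H\|_b\le (b-1)^{r/2}\|H\|_2$ for $b\ge2$.
- **AdaGrad** [8]. On $[-1,1]^d$, diagonal AdaGrad satisfies $\sum_t\langle \hat g_t,w_t-w^*\rangle\le2\sqrt2\sum_j(\sum_t\hat g_{t,j}^2)^{1/2}$ for every sequence $\hat g_t$ and every $w^*$ in the cube. A step changes only the coordinates where $\hat g_{t,j}\ne0$.

## 3 DUMMY READS AND WRITES

An EANA update exposes a row because unused rows are never written. Algorithm 1, which we call DRAW, occasionally writes to unused rows. It also makes real and dummy updates look alike: each is a *token* $(j,\sigma)$, consisting of a row and a sign. An example emits just one token, so its write does not reveal which rows occur together. It must still read all $s$ rows together, and this is the source of the exponent $1/(s-1)$.

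**Algorithm 1** DRAW, step $t$

**Require:** batch $X_t$, dummy rate $\nu\in(0,1]$, read density $p\in[0,1]$.

1. For each $(j,\sigma)\in[d]\times\{\pm1\}$, independently create $\mathrm{Poi}(\nu/(2s))$ dummy tokens.
2. Let $U$ contain each row independently with probability $p$.
3. Request, as one sorted set, the rows in $U$, the rows with a dummy token, and the rows in $\bigcup_{x\in X_t}S(x)$.
4. For each $x\in X_t$, choose $j\in S(x)$ uniformly and a sign $\sigma$ with mean $g_j(w_t;x)$. Create the token $(j,\sigma)$.
5. Upload all tokens in sorted order.
6. The server passes $\hat g_t=\frac sB\sum_{\text{tokens }(j,\sigma)}\sigma e_j$ to its optimizer.

For every loss, $\mathbf E[\hat g_t\mid w_t,X_t]=\frac1B\sum_{x\in X_t}g(w_t;x)$. Lines 1 and 2 can be sampled by geometric skips, without scanning the table.

### 3.1 Theoretical Analysis

**Theorem 3.1.** *Let $\varepsilon\le1$, $\beta=\ln(1/\delta)\ge1$, $k=Tq$ and*
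$$\nu_0=\frac{64\,q\beta\max\{\varepsilon,k\}}{\varepsilon^2}.$$
*Under either sampling rule, and for any loss and optimizer, DRAW is $(\varepsilon,\delta)$ write-private if $\nu\ge\nu_0$. It is $(\varepsilon,\delta)$ fully private if $\nu p^{s-1}\ge\nu_0$.*

*Proof of Theorem 3.1.* We begin with full privacy. Put $R_0=2/(\nu p^{s-1})$ and $\lambda=4\beta/\varepsilon\ge4$. The hypothesis gives
$$\lambda q\le\lambda qR_0\le\tfrac18,\qquad 2\lambda^2Tq^2R_0\le\beta. \tag{1}$$

Fix a step and its past. Let $\mathcal T$ be the multiset of dummy tokens, together with the token of $x$ if $x$ is present. Let $V$ be the union of $U$, the rows of $\mathcal T$, and $S(x)$ if $x$ is present. We enlarge the view to contain $\mathcal T$, $V$ and the other examples' tokens. These determine the conversation. Given the past, the other examples' tokens are independent of $(\mathcal T,V)$ and of the presence of $x$.

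Let $\zeta(j,\sigma)\le1/s$ be the law of the token of $x$. Let $\mathcal T_{j,\sigma}$ be the multiplicity of $(j,\sigma)$ in $\mathcal T$. The likelihood ratio of "present" to "absent" is
$$L=\Big(\frac{2s}{\nu}\sum_{j,\sigma}\zeta(j,\sigma)\mathcal T_{j,\sigma}\Big)\prod_{j\in S(x)\setminus\mathrm{rows}(\mathcal T)}\frac{\mathbf 1[j\in V]}{p}.$$
If the first factor is nonzero, some row of $S(x)$ carries a token, so the product has at most $s-1$ factors. Hence $L$ is at most $R_0$ times the number of tokens of $\mathcal T$ on $S(x)$. When $x$ is present, that number is $1+\mathrm{Poi}(\nu)$. For integers $i\ge2$ it follows that
$$\mathbf E_{\rm absent}L^i=\mathbf E_{\rm present}L^{i-1}\le R_0^{i-1}\,\mathbf E(1+\mathrm{Poi}(1))^{i-1}\le R_0^{i-1}\,i!,$$
since the last expectation is the $i$-th Bell number.

Let $u=q(L-1)\ge-q$, and take expectations with $x$ absent, so that $\mathbf Eu=0$. Expanding the exponential and using (1),
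$$\mathbf E(1+u)^\lambda\le\mathbf Ee^{\lambda u}\le e^{-\lambda q}\Big(1+\lambda q+\sum_{i\ge2}(\lambda q)^iR_0^{i-1}\Big)\le e^{2\lambda^2q^2R_0}.$$
For the other direction, we have $\mathbf Eu^2\le2q^2R_0$ and $(1-q)^{\lambda+2}\ge13/16$. Taylor's theorem gives
$$\mathbf Ee^{-\lambda u}\le\mathbf E(1+u)^{-\lambda}\le1+\frac{\lambda(\lambda+1)}{2(1-q)^{\lambda+2}}\mathbf Eu^2\le e^{2\lambda^2q^2R_0}.$$

Now let $M=dP/dQ$ for the whole enlarged view. With one pass, $M=1+\sum_tu_t$, and we set $Y=\sum_tu_t$. With Poisson sampling, $M=\prod_t(1+u_t)$, and we set $Y=\ln M$. The bounds above hold for every past, so (1) gives $\mathbf E_Qe^{\pm\lambda Y}\le e^\beta$ in both cases. In both cases also $M\le e^Y$, and $M<e^{-\varepsilon}$ implies $Y<-\varepsilon/2$. Therefore
$$P(M>e^\varepsilon)\le\mathbf E_Q\big[e^Y\mathbf 1[Y>\varepsilon]\big]\le e^{\beta-(\lambda-1)\varepsilon}\le\delta,$$
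$$Q(M<e^{-\varepsilon})\le e^{\beta-\lambda\varepsilon/2}=\delta .$$
This proves full privacy. For write privacy, omit $V$ from the view. The product in $L$ disappears, and the same proof applies with $R_0=2/\nu$. □

**Corollary 3.2.** *Under the hypotheses of Theorem 1.1, one-pass DRAW with AdaGrad reaches expected excess risk $\alpha$ at cost*
$$O\Big(\frac{s^2d}{\alpha^2}\Big(s+\frac{pd}{B}\Big)\log n\Big).$$
*It is write-private with $p=0$ and fully private with $p=(64\beta d/(\varepsilon n))^{1/(s-1)}$.*

*Proof.* Take $\nu=B/d$ and $T=\lceil196s^2d/(\alpha^2B)\rceil$. Then $k\le\varepsilon$ and $64\beta d\le\varepsilon n$, so Theorem 3.1 applies.

The batches are independent Poisson multisets with intensity $B\mu$. Let $\pi_j=\Pr(j\in S(x))$, so that $\sum_j\pi_j=s$. The number of tokens on row $j$ is Poisson with mean $\frac Bs(\frac1d+\pi_j)$. Given the past, their signed sum has variance equal to this mean. Thus $\mathbf E\hat g_{t,j}^2\le v_j:=\pi_j^2+\frac sB(\frac1d+\pi_j)$, and Cauchy–Schwarz gives $\sum_j\sqrt{v_j}\le s+s\sqrt{2d/B}$.

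The expected average regret of AdaGrad is therefore at most $7s\sqrt{d/(BT)}\le\alpha/2$. Send rows rounded within the cube to precision $\alpha/(4s)$. Since $\|g\|_1\le s$, evaluating subgradients at the rounded point adds at most $\alpha/2$ to the risk of the average iterate. Finally, a step exchanges $O(pd+sB)$ rows and tokens in expectation, each of $O(\log n)$ bits. □

**Remark 1:** How does the noise compare with EANA's? Take $\nu=\nu_0\le1$ and $k\ge1$, and let $C_j$ be the number of times examples use row $j$. Given the batches, the total variance added to that row's gradient sum is at most
$$s\,(C_j+T\nu)=s\,\big(C_j+64k^2\beta/\varepsilon^2\big).$$
Gradients have squared norm at most $s$. The first term is thus the noise of EANA with noise multiplier one, which is much larger than the multipliers tested in [5]. The second has the order of the noise in $k$ steps of full-batch private gradient descent. For a fixed number of epochs, neither term grows with $T$ or $d$.

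**Remark 2:** If rows have $b$ coordinates, let tokens name coordinates and replace $s$ by $sb$ in lines 1 and 6. Theorem 3.1 and its proof carry over. The exponent $s-1$ still counts rows.

## 4 LOWER BOUNDS

We construct a problem in which an example is useful only when it is combined with $s-1$ entries of the table. Privacy limits how precisely a worker can identify those entries to the server. Hypercontractivity then shows that a short reply says little about their product.

### 4.1 A Sparse Regression Problem

Let $r=s-1$ and $d\ge4s$. Reserve $N=\lfloor d/2\rfloor$ *target* rows and $r$ disjoint blocks of $D=\lfloor d/(2r)\rfloor$ *context* rows. Let $r'$ be the odd member of $\{r,r+1\}$.

Fix $\gamma\le1/2$. Draw $\theta\in\{\pm1\}^{rD}$ and $\rho\in[-\gamma,\gamma]^N$ uniformly and independently. The distribution $\mu=\mu_{\theta,\rho}$ produces two kinds of example.

- With probability $1-1/s$, it produces an *anchor* $(j,\theta_j)$, where $j$ is a uniform context row. The loss is $|w_j-\theta_j|$.
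- With probability $1/s$, it produces a *query* $(a,J,u)$. Here $a$ is a target row, $J$ has one row from each block, and $u\in\{\pm1\}^{r'}$.

A query has density $1+\rho_az_\theta(J,u)$ with respect to the uniform distribution, where
$$z_\theta(J,u)=\prod_{i\le r'}u_i\prod_{i\le r}\theta_{J_i}.$$
Its loss is $|w_a-\sum_{i\le r}u_iw_{J_i}-y|$, with $y=u_{r+1}$ if $r'>r$ and $y=0$ otherwise. This is linear regression with absolute loss and at most $s$ nonzero features, each equal to $\pm1$.

Define the score $\varphi(x)\in\mathbb R^N$ by $\varphi_a(x)=z_\theta/(1+\rho_az_\theta)$ if $x$ is a query with target $a$, and $\varphi_a(x)=0$ otherwise. Then $|\varphi_a|\le2$ and $\mathbf E_\mu\varphi=0$. For a function $f$ of examples, put
$$H_a(f)=\mathbf E_{J,u\text{ uniform}}\big[z_\theta(J,u)f(a,J,u)\big],\qquad\text{so that}\qquad \mathbf E_{x\sim\mu}[\varphi(x)f(x)]=\frac{H(f)}{sN}. \tag{2}$$

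**Lemma 4.1.** *Suppose a protocol has expected excess risk at most $\gamma/(6s^{3/2})$ on every $\mu_{\theta,\rho}$. Let $Z$ be the sum of $\varphi(x)$ over the dataset, and let $\omega_a=(\gamma^2-\rho_a^2)/2$. Then*
$$\frac1N\sum_a\big|\mathbf E[\omega_a\hat w_aZ_a]\big|>\frac\gamma4 .$$

*Proof.* Let $\Delta$ be the average of $|w_j-\theta_j|$ over context rows. Replacing these rows by $\theta$ lowers the anchor part of $F$ by $(1-1/s)\Delta$. Since $J$ is marginally uniform, it raises the query part by at most $(r/s)\Delta$. These amounts are equal, so the replacement does not increase $F$.

After the replacement, a query's loss is $|w_a-\sum_iv_i|$, where $v\in\{\pm1\}^{r'}$ has density $1+\rho_a\prod_iv_i$. The sum $\sum_iv_i$ is odd and $|w_a|\le1$. The expected loss given $a$ is therefore a constant minus $\kappa\rho_aw_a$, where $\kappa$ is the top Fourier coefficient of majority on $r'$ bits. By [22, Theorem 5.19],
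$$|\kappa|=2^{-(r'-1)}\binom{r'-1}{(r'-1)/2}\ge\frac1{\sqrt{2s}} .$$
Since $\mathbf E|\rho_a|=\gamma/2$, the expected excess risk is at least
$$\frac{|\kappa|}{s}\Big(\frac\gamma2-\frac1N\sum_a|\mathbf E\rho_a\hat w_a|\Big).$$
As $4\sqrt2<6$, the hypothesis forces $\frac1N\sum_a|\mathbf E\rho_a\hat w_a|>\gamma/4$.

Differentiating the Poisson likelihood gives $\partial_{\rho_a}\mathbf E[\hat w_a\mid\theta,\rho]=\mathbf E[\hat w_aZ_a\mid\theta,\rho]$. Integration by parts in $\rho_a$ then gives $\mathbf E\rho_a\hat w_a=\mathbf E[\omega_a\hat w_aZ_a]$. □

### 4.2 What One Conversation Can Reveal

Let $W_t(\tau\mid X)$ be the probability that worker $t$, holding $X$ and receiving the server's bits in $\tau$, produces its own side of $\tau$. We suppress the dependence on $\Pi_0$. Given the past and the batch $X$, a conversation $\tau$ has probability $W_t(\tau\mid X)$ if it agrees with the server's strategy, and probability zero otherwise. Define
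$$L_t(x)=\frac{W_t(\Pi_t\mid X_t+x)}{W_t(\Pi_t\mid X_t)} .$$
The function $L_t$ is determined by $\Pi_0$, $X_t$ and $\Pi_t$, however much the server has learned earlier.

Erase one bit from each example: the label of an anchor, or $u_1$ of a query. What remains has a law that does not depend on $\theta$. Let $\Omega$ consist of the erased dataset, its placement in batches, all workers' coins, and $\Pi_0$. Then $\Omega$ is independent of $\theta$. The erased bits of $X_t$ and the downloaded string determine $(X_t,\Pi_t)$ from $\Omega$. Hence:

> **(★)** Given $\Omega$, the function $L_t$ has at most $2^{|X_t|+m+1}$ possible values on the event $m_t\le m$.

**Lemma 4.2.** *Let $\mathcal F$ be a family of at most $2^K$ functions, fixed independently of $\theta$, and let $\Lambda\ge2$. With probability at least $1-2^{-\Lambda}$, every $f\in\mathcal F$ satisfies*
$$\|H(f)\|_2^2\le4\Big(\frac{K+\Lambda}{D}\Big)^r\sum_a\mathbf E_{J,u}f(a,J,u)^2 .$$

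*Proof.* We have $H_a(f)=D^{-r}\sum_Jc_{a,J}\prod_i\theta_{J_i}$, where $c_{a,J}=\mathbf E_u[f(a,J,u)\prod_iu_i]$. The monomials are distinct and have degree $r$, so $\mathbf E_\theta H_a^2\le D^{-r}\mathbf E_{J,u}f^2$.

Put $b=K+\Lambda$. By Minkowski's inequality and hypercontractivity, the $L^{b/2}$ norm of $\sum_aH_a^2$ is at most $b^r\sum_a\mathbf E_\theta H_a^2$. By Markov's inequality, four times this value is exceeded with probability at most $2^{-b}$. A union bound over $\mathcal F$ finishes the proof. □

**Lemma 4.3.** *Consider an $(\varepsilon,\delta)$ fully private protocol with $\varepsilon\le1$, and fix the batches and $x$. Let $M_t$ be the likelihood ratio of $P$ to $Q$ on $\Pi_0,\dots,\Pi_t$. Let $E$ be the event that some $M_t$ lies outside $[e^{-2\varepsilon},e^{2\varepsilon}]$.*

*(a) Both $P(E)$ and $Q(E)$ are at most $4\delta/\varepsilon$.*

*(b) With one pass, let $P_t$ be the law of the view when $x$ joins batch $t$, and let $R=1+8\varepsilon/q$. Then $q\sum_tP_t(L_t(x)>R)\le4\delta/\varepsilon$.*

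*Proof.* Let $E_+$ be the event that some $M_t$ exceeds $e^{2\varepsilon}$, with infinite values allowed. Stopping at the first such time gives $Q(E_+)\le e^{-2\varepsilon}P(E_+)$. Privacy then gives $P(E_+)\le e^{-\varepsilon}P(E_+)+\delta$. Thus $Q(E_+)\le P(E_+)\le2\delta/\varepsilon$. Exchanging $P$ and $Q$ handles the lower barrier and proves (a).

With one pass, $P=(1-Tq)Q+q\sum_tP_t$. Outside $E$ we have
$$q(L_t(x)-1)=M_t-M_{t-1}\le2\sinh(2\varepsilon)\le8\varepsilon .$$
Hence $q\sum_tP_t(L_t(x)>R)\le q\sum_tP_t(E)\le P(E)$. □

### 4.3 One Pass

**Theorem 4.4.** *Let $s\ge2$, $\varepsilon\le1$, $\delta\le\varepsilon/n$, $1\le B\le d\le\varepsilon n$, $d\ge C(s+\log n)$ and $\alpha\le1/(12s^{3/2})$. Suppose a one-pass protocol has expected excess risk at most $\alpha$ on all the regression problems of Section 4.1. Then $TB\ge cd/(s^2\alpha^2)$. If the protocol is $(\varepsilon,\delta)$ fully private, then also*
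$$TB+\sum_t\mathbf E\,m_t\ \ge\ \frac{c}{s^4\log^3n}\cdot\frac{d^2}{\alpha^2B}\Big(\frac d{\varepsilon n}\Big)^{1/(s-1)} .$$

*Proof of Theorem 4.4.* Take $\gamma=6s^{3/2}\alpha$.

*Accuracy requires information.* Let $\mathcal G_t$ be generated by $\theta,\rho,\Pi_0,\dots,\Pi_t$. Put
$$Z_t=\sum_{x\in X_t}\varphi(x),\qquad Y_t=\mathbf E[Z_t\mid\mathcal G_t],\qquad \mathcal I=\sum_t\mathbf E\|Y_t\|_2^2 .$$
Given $(\theta,\rho)$, the batches and the unused examples are independent Poisson multisets. Workers keep no state, so $X_t$ is independent of later conversations given $\mathcal G_t$. Hence $\mathbf E[Z\mid\mathcal G_T]=\sum_tY_t$, and the $Y_t$ are martingale differences. Lemma 4.1 and Cauchy–Schwarz give $\gamma/4<(\gamma^2/2)\sqrt{\mathcal I/N}$, that is,
$$\mathcal I>\frac N{4\gamma^2}. \tag{3}$$
Since $\mathbf E\|Y_t\|_2^2\le\mathbf E\|Z_t\|_2^2\le4B/s$, the first claim follows.

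For the second claim, let $\Lambda=\lceil C_1\log n\rceil$ for a large absolute constant $C_1$, and put
$$K_t=m_t+3B\Lambda,\qquad m^*=D\Big(\frac d{\varepsilon n}\Big)^{1/r}.$$
Call a batch *regular* if it has at most $B\Lambda$ examples and no target occurs more than $\Lambda$ times. By the Poisson tail bound, a batch is irregular with probability at most $n^{-20}$. Cauchy–Schwarz then gives $\mathbf E\big[|X_t|^2\mathbf 1[\text{irregular}]\big]=O(n^{-8})$. We bound three contributions to $\mathcal I$.

*Long conversations.* A regular batch has $\|Z_t\|_2^2\le4B\Lambda^2$. The variable $K_t$ is $\mathcal G_t$-measurable. By the inequalities of Jensen and Markov,
$$\mathbf E\big[\|Y_t\|_2^2\,\mathbf 1[K_t>m^*]\big]\le4B\Lambda^2\frac{\mathbf EK_t}{m^*}+O(n^{-2}). \tag{4}$$

*Exposed examples.* Let $R=1+8\varepsilon/q$, and note that $BR\le9\varepsilon n$. Call $x\in X_t$ *exposed* if $W_t(\Pi_t\mid X_t)>R\,W_t(\Pi_t\mid X_t-x)$. Write $Z_t=Z_t'+Z_t''$, where $Z_t''$ sums over the exposed examples.

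By Mecke's formula and Lemma 4.3(b), the expected number of exposed examples in the whole run is at most $(B/q)(4\delta/\varepsilon)\le4$. In a regular batch, $\|Z_t''\|_2^2$ is at most $4\Lambda$ times the number of exposed examples. Since $T\le n$,
$$\sum_t\mathbf E\|Z_t''\|_2^2=O(\Lambda). \tag{5}$$

*Unexposed examples in short conversations.* Let $f_t=L_t\mathbf 1[L_t\le R]$. For a fixed conversation $\tau$, Mecke's formula gives
$$\mathbf E_X\sum_{x\in X}\varphi(x)\,W_t(\tau\mid X)\,\mathbf 1\big[W_t(\tau\mid X)\le RW_t(\tau\mid X-x)\big]=B\,\mathbf E_X\Big[W_t(\tau\mid X)\,\mathbf E_{x\sim\mu}\varphi(x)f_t(x)\Big],$$
where $f_t$ is evaluated at $(X,\tau)$. Terms with a zero denominator vanish because of the indicator. Dividing by $\mathbf E_XW_t(\tau\mid X)$ and using (2), we obtain
$$Y_t':=\mathbf E[Z_t'\mid\mathcal G_t]=\frac B{sN}\,\mathbf E[H(f_t)\mid\mathcal G_t]. \tag{6}$$

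Let $\bar L_t=\mathbf E_{x\sim\mu}L_t(x)$. The uniform distribution on queries is pointwise at most $2s\mu$, so $\sum_a\mathbf E_{J,u}f_t^2\le2sNR\bar L_t$.

Condition on $\Omega$, and apply (★) and Lemma 4.2 for each integer $m\le m^*\le d$. On a regular batch, $|X_t|+m_t+1+\Lambda\le K_t$. So, except with probability $O(n^{-20})$, the event $K_t\le m^*$ implies
$$\|H(f_t)\|_2^2\le8sNR\,\bar L_t\Big(\frac{K_t}D\Big)^r\le8sNR\,\bar L_t\cdot\frac d{\varepsilon n}\cdot\frac{K_t}{m^*}. \tag{7}$$
On the exceptional event we use $\|H(f_t)\|_2^2\le NR^2$.

It remains to remove $\bar L_t$. For any nonnegative $\mathcal G_t$-measurable $\xi$, Mecke's formula gives $\mathbf E[\xi\bar L_t]\le\mathbf E[\xi|X_t|]/B$. Taking $\xi=(K_t/m^*)\mathbf 1[K_t\le m^*]$ yields $\mathbf E[\xi\bar L_t]\le\Lambda\,\mathbf EK_t/m^*+O(n^{-8})$. Moreover,
$$\Big(\frac B{sN}\Big)^2\cdot8sNR\cdot\frac d{\varepsilon n}\le\frac{72Bd}{sN}=O(B).$$
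Combining (6), (7) and Jensen's inequality,
$$\mathbf E\big[\|Y_t'\|_2^2\,\mathbf 1[K_t\le m^*]\big]\le O(B\Lambda)\frac{\mathbf EK_t}{m^*}+O(n^{-2}). \tag{8}$$

*Summing over steps.* From (4), (5) and (8),
$$\mathcal I\le O\Big(\frac{B\Lambda^2}{m^*}\Big)\sum_t\mathbf EK_t+O(\Lambda).$$
Since $d\ge C\log n$, the last term is at most half the right side of (3). Also $\sum_t\mathbf EK_t\le3\Lambda(TB+\sum_t\mathbf Em_t)$. Therefore
$$TB+\sum_t\mathbf Em_t\ge\frac{cNm^*}{\gamma^2B\Lambda^3}.$$
Substituting $N\ge d/3$, $D\ge d/(4s)$ and $\gamma^2=36s^3\alpha^2$ proves the theorem. □

Corollary 3.2 and Theorem 4.4 together prove Theorem 1.1.

**Remark 3:** A step may contain any number of rounds and local updates. A worker that keeps secrets over several consecutive minibatches is therefore covered, with $B$ equal to the expected number of examples it sees in its lifetime.

**Remark 4:** The query loss can be replaced by $-w_a\prod_iu_i\prod_iw_{J_i}$, in which case Lemma 4.1 holds with $\kappa=1$. For $s=2$ this is the signed score of a dual encoder with scalar embeddings. When $n=d\operatorname{polylog}d$ and $\alpha,\varepsilon$ are constant, even this two-row model requires cost $\tilde\Omega(d^2/B)$.

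### 4.4 Many Passes

With repeated visits, a protocol could try to process an example a few rows at a time, leaving noisy intermediate results on the server. The next theorem rules this out for long examples. Its proof uses the fact that a private likelihood ratio is close to a polynomial in which each term involves only a few steps.

**Theorem 4.5.** *Let $s\ge2$, $4s\le d\le n$ and $1\le B\le n$. Put $\Gamma=\max\{n,T\}$ and $h=\lceil C\log(2n/d)\rceil$. Consider a $(1,\delta)$ fully private protocol with Poisson sampling and $\delta\le\Gamma^{-4h}$. Suppose its expected excess risk is at most $1/(12s^{3/2})$ on all the regression problems of Section 4.1. If every step downloads at most $m$ bits, then*
$$m+B+h\log\Gamma\ \ge\ \frac{c\,d}{sh}\,\Gamma^{-8h/(s-1)} .$$
*In particular, if $n$ and $T$ are polynomial in $d$ and $s\ge\log^2d$, the right side is $\Omega(d/(s\log d))$.*

*Proof of Theorem 4.5.* Take $\gamma=1/2$. For a query $x=(a,J,u)$, let $v(x)=\mathbf E_P\hat w_a$ be the expected output when $x$ is added to the given batches. Mecke's formula for the dataset and (2) give
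$$\mathbf E[\omega_a\hat w_aZ_a]=\frac n{sN}\mathbf E[\omega_aH_a(v)].$$
Since $\omega_a\le1/8$, Lemma 4.1 implies
$$\frac1N\sum_a\mathbf E|H_a(v)|>\frac{sN}n\ge\frac d{2n}. \tag{9}$$

Under Poisson sampling, $M_t=\prod_{i\le t}(1-q+qL_i(x))$. Let $f_t(x)$ be $\ln(1-q+qL_t(x))$ clipped to $[-4,4]$, and set
$$\Psi(x)=\sum_{i=0}^h\frac1{i!}\Big(\sum_tf_t(x)\Big)^i .$$
Always $|\Psi|\le(1+4T)^h\le\Gamma^{2h}$. Outside the event $E$ of Lemma 4.3, no clipping occurs, $M_T=\exp(\sum_tf_t)$, and $|\sum_tf_t|\le2$. Therefore
$$\big|v(x)-\mathbf E_Q[\hat w_a\Psi(x)]\big|\le4\delta+4\delta\Gamma^{2h}+\frac{e^22^{h+1}}{(h+1)!}\le\frac d{4n}.$$
The law $Q$ does not depend on $x$, and $|\hat w_a|\le1$. Thus (9) gives
$$\frac1N\sum_a\mathbf E|H_a(\Psi)|>\frac d{4n}\ge\frac2\Gamma, \tag{10}$$
where the expectation is over an ordinary run of the protocol.

Expand $\Psi$ into products $\psi=\prod_{j\le i}(f_{t_j}/4)$ with $i\le h$. Each satisfies $|\psi|\le1$, and the coefficients are nonnegative with sum at most $\Gamma^{2h}$.

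Fix one product. Except with probability $h2^{-\Lambda}$, its batches all have at most $6B+\Lambda$ examples, where we now take $\Lambda=\lceil6h\log_2\Gamma\rceil$. In that case (★) leaves at most $2^{h(m+1+6B+\Lambda)}$ possible values for $\psi$ given $\Omega$. Lemma 4.2 and Cauchy–Schwarz give
$$\frac1N\sum_a\mathbf E|H_a(\psi)|\le2\Big(\frac{h(m+6B+3\Lambda)}D\Big)^{r/2}+(h+1)2^{-\Lambda}.$$

Now sum over the expansion. The last term contributes at most $1/\Gamma$. By (10),
$$\Big(\frac{h(m+6B+3\Lambda)}D\Big)^{r/2}\ge\tfrac12\Gamma^{-2h-1}\ge\Gamma^{-4h}.$$
Rearranging and using $D\ge d/(4s)$ completes the proof. □

## 5 CONCLUSION

The dense writes that motivated EANA can be avoided while keeping every intermediate model differentially private, for any loss. Hiding reads from the parameter server is inherently expensive. In one pass, the optimal traffic is that of reading a fraction $(d/\varepsilon n)^{1/(s-1)}$ of the table at each step of SGD, up to factors polynomial in $s$ and $\log n$.

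The lower bounds concern stateless workers and the statistical privacy of Definition 2.1. They do not cover secret memory that persists throughout training, or guarantees that also rely on hiding the placement of the other examples. Nor do they cover computational privacy, where private information retrieval [18] can hide the reads. We have not determined the optimal cost for small $s$ and many passes, and we have not evaluated DRAW experimentally.
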